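\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Dominance for Dynamic Consensus:\\ A Short Proof via Trajectory Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the modal LQR cost of a homogeneous consensus network is gradient dominated, which is the main result (Theorem 3) of Babazadeh, arXiv:2611.31804. Two gains are compared through the cost of the difference of their trajectories. The tools are telescoping sums, a least-squares identity and the Cauchy--Schwarz inequality. The proof shows that the spectral-spread assumption of that work is sufficient by itself, so its additional topological condition is not needed for gradient dominance. The dominance coefficient printed in the original theorem requires a correction, because a two-state example violates it. The same proof yields exactly that coefficient under a weak restriction on the units of the input, and also under the hypotheses that the original derivation tacitly uses.
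\end{abstract}

\section{Introduction}
Identical linear agents coupled over a graph reach dynamic consensus when one feedback gain stabilizes a family of systems, one for each nonzero Laplacian eigenvalue. Such a gain can be learned by applying policy gradient to the average of the linear quadratic regulator (LQR) costs of these systems. The average is not convex. Guarantees of global convergence therefore rest on gradient dominance, which bounds the optimality gap by a multiple of the squared norm of the gradient.

For a single system, gradient dominance was derived by Fazel et al.\ \cite{fazel} from a cost-difference identity. It can also be derived from convex reformulations of LQR \cite{mohammadi,watanabe}. The property does not pass automatically to averages. Wang et al.\ \cite{wang} bounded the difference between the gradients of similar systems and obtained convergence up to a heterogeneity bias. Fujinami et al.\ \cite{fujinami} removed the bias for sufficiently close systems. They prove an approximate dominance inequality, bound its residual by perturbing the state covariances, and absorb the residual by a quadratic growth estimate at the optimum. This scheme was extended in \cite{nguyenle,fir}. The shortest earlier argument we know for an averaged cost is that of Lee and Matni \cite{leematni}. It uses four preparatory lemmas based on compactness and analyticity. Its admissible heterogeneity is defined through suprema of derivatives over a sublevel set, so it does not supply the closed-form conditions considered here.

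Babazadeh \cite{source} formulated the consensus problem in this framework. The main theorem of that work \cite[Theorem 3]{source} asserts gradient dominance under an explicit bound on the Laplacian spectral spread and a further topological condition. Its argument follows the scheme of \cite{fujinami}. It combines a comparison of the modal costs, a covariance perturbation lemma, an approximate dominance lemma with a slack parameter, and a quadratic growth inequality that is stated without proof.

All these arguments for averaged costs estimate how the state covariances change when the gain changes. The present paper avoids that step. Its contributions are the following.
\begin{itemize}
\item[(i)] Gradient dominance is proved from one exact identity and two short lemmas. Every matrix that has to be estimated is evaluated at the current gain. No covariance perturbation, quadratic growth, compactness or existence of a minimizer is used.
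\item[(ii)] The spectral-spread assumption, imposed at the current gain only, is shown to suffice. The topological condition is dropped, and the coefficient is explicit (Theorem \ref{thm:main}).
\item[(iii)] The statement printed in \cite{source} cannot be proved verbatim, since its coefficient is false in general (Example 1). That coefficient is recovered under either of two repairs, one of which only makes explicit what the derivation in \cite{source} uses (Corollary \ref{cor:source}).
\end{itemize}

Several ingredients are borrowed. Identity \eqref{eq:sum} is the cost-difference identity of \cite{fazel}. Using that the cost is a convex quadratic function of the trajectory is in the spirit of \cite{mohammadi,watanabe}. Lemma \ref{lem:compare} is a heterogeneity bound of the kind introduced in \cite{wang}. It is proved by applying the telescoping behind the simulation lemma \cite{kearns} to the quadratic $Q$-function \cite{bradtke}. Restricting attention to small gradients, and splitting each gradient into a mean and a deviation, appear in \cite{fujinami,fir}. A remainder that vanishes for identical systems is also used in \cite{leematni}. The only result quoted without proof is the gradient formula in \eqref{eq:cost}.

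\textit{Notation:} The Euclidean norm is $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The symbol $\E$ denotes the average over a uniformly random mode $i\in\{2,\dots,N\}$ and, where trajectories appear, over an independent initial state with $\E\,x_0x_0^T=I$.

\section{Problem Formulation}
Consider $N$ identical agents with matrices $A\in\mathbb{R}^{n_x\times n_x}$ and $B\in\mathbb{R}^{n_x\times n_u}$, coupled through a graph with Laplacian $\mathcal L$ by the feedback $u=-(\mathcal L\otimes K)x$. The three assumptions below are those of \cite{source}.

\begin{assumption}\label{as:1}
The graph has a spanning tree.
\end{assumption}
\begin{assumption}\label{as:2}
The spectrum of $\mathcal L$ is real.
\end{assumption}

The eigenvalues can then be ordered as $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Fix a discount factor $\gamma\in(0,1]$. Disagreement mode $i\in\{2,\dots,N\}$ is the system
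\[
x_{k+1}=\sqrt\gamma Ax_k+B_iu_k,\qquad B_i=\sqrt\gamma\lambda_iB .
\]
The cost of a trajectory is $\sum_{k\ge0}(x_k^TQx_k+u_k^TRu_k)$, where $Q,R\succ0$. Put $q=\lambda_{\min}(Q)$ and $r=\lambda_{\min}(R)$. A gain $K$ is \emph{stabilizing} if every $L_i=\sqrt\gamma A-B_iK$ is Schur stable. For such a gain define
\begin{align*}
P_i&=Q+K^TRK+L_i^TP_iL_i, & X_i&=I+L_iX_iL_i^T,\\
G_i&=RK-B_i^TP_iL_i, & E_i&=R+B_i^TP_iB_i,
\end{align*}
and $p=\max_i\|P_i\|_2$. The consensus cost, written $J_{\rm con}(K\mid\gamma)$ in \cite{source}, and its gradient \cite[Lemma 1]{fazel} are
\begin{equation}\label{eq:cost}
J(K)=\E\Tr P_i,\qquad \nabla J(K)=2\,\E\,G_iX_i .
\end{equation}
Let $J^*$ be the infimum of $J$ over the stabilizing gains. Note that $J^*\ge n_xq$.

\begin{assumption}\label{as:3}
For some $c>2$, the stabilizing gain $K$ under consideration satisfies
\[
c\,n_x\sqrt\gamma\,\|B\|_2\,(\lambda_N-\lambda_2)\,p^2\le q^{3/2}r^{1/2}.
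\]
\end{assumption}

Put $s=c/(c-2)$. The goal is the gradient dominance inequality
\begin{equation}\label{eq:PL}
J(K)-J^*\le\mu\,\|\nabla J(K)\|_F^2 .
\end{equation}
Theorem 3 of \cite{source} asserts \eqref{eq:PL} when $J(K)\le MJ^*$, $\mu>1/r$, and the topological condition
\begin{equation}\label{eq:top}
M^5\,\frac{\gamma\lambda_N\|B\|_2}{r\,q^5}\,s^7(J^*)^7\le\frac{(\sqrt{r\mu}-1)^2}{4\mu}
\end{equation}
holds. Assumption \ref{as:3} is used there both at $K$ and at an optimal gain. Here it is needed only at $K$.

\section{Gradient Dominance via Trajectory Differences}
\subsection{Normalized units and the cost of a trajectory}
Replace $(Q,R,B,K)$ by $(Q/q,\ R/r,\ \sqrt{q/r}\,B,\ \sqrt{r/q}\,K)$. This leaves $L_i$ and $X_i$ unchanged, divides $P_i$ and $J$ by $q$, and divides $G_i$ and $\nabla J$ by $\sqrt{qr}$. It preserves Assumption \ref{as:3} and replaces $\mu$ in \eqref{eq:PL} by $r\mu$. In these \emph{normalized units} $q=r=1$, and Assumption \ref{as:3} reads
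\begin{equation}\label{eq:spread}
\|B_N-B_2\|_2\le\frac{1}{c\,n_xp^2}.
\end{equation}

Write an arbitrary input as $u=v-Kx$, so that the next state of mode $i$ is $x^+=L_ix+B_iv$. Expanding the squares gives
\begin{equation}\label{eq:step}
x^TQx+u^TRu+(x^+)^TP_ix^+=x^TP_ix-2v^TG_ix+v^TE_iv .
\end{equation}
Summing along any square-summable trajectory of mode $i$ gives
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\big(x_k^TQx_k+u_k^TRu_k\big)=x_0^TP_ix_0+\sum_{k\ge0}\big(v_k^TE_iv_k-2v_k^TG_ix_k\big).
\end{equation}

\subsection{Comparison of the disagreement modes}
The first lemma compares two modes under the same gain.

\begin{lemma}\label{lem:compare}
In normalized units, for every stabilizing $K$ and all modes $i,j$,
\[
\|E_i^{-1/2}(G_i-G_j)\|_2\le p^{3/2}\|B_i-B_j\|_2,\qquad
\|P_i-P_j\|_2\le p^2\|B_i-B_j\|_2 .
\]
\end{lemma}
The proof, a single telescoping sum, is in Appendix A.

Next, split $G_i$ into a covariance-weighted mean $\bar G$ and a deviation $F_i$:
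\begin{equation}\label{eq:center}
\bar X=\E X_i\succeq I,\qquad \bar G=\tfrac12\nabla J(K)\bar X^{-1},\qquad F_i=G_i-\bar G .
\end{equation}
By \eqref{eq:cost}, $\E\,F_iX_i=0$. The second lemma says that the deviations are small.

\begin{lemma}\label{lem:center}
In normalized units, under Assumptions \ref{as:1}--\ref{as:3},
\[
\|E_j^{-1/2}F_j\|_2\le\tfrac12\ \text{ for every mode } j,\qquad
\E\,F_iX_iF_i^T\preceq\tfrac1{16}\,\E E_i .
\]
\end{lemma}
The proof, a least-squares identity, is in Appendix B.

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, inequality \eqref{eq:PL} holds in each of the following cases:
\[
\text{(a)}\quad \mu\ge\frac{J(K)}{qr};\qquad\qquad
\text{(b)}\quad \mu>\frac1r\ \text{ and }\ \frac{\gamma\lambda_N^2\|B\|_2^2\,p^2}{q}\le\frac{(\sqrt{r\mu}-1)^2}{\mu}.
\]
\end{theorem}

\textit{Proof:} Work in normalized units and put $g=\|\nabla J(K)\|_F$. Let $K'$ be any stabilizing gain and let $\Delta=K-K'$. It suffices to show that $J(K)-J(K')\le\mu g^2$.

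Run the random mode $i$ from the same random initial state under $K$ and under $K'$. Call the trajectories $(x,u)$ and $(x',u')$, and put
\[
e=x'-x,\qquad w=u'-u,\qquad v=\Delta x' .
\]
Then $u'=v-Kx'$ and $w=v-Ke$, and $(e,w)$ is a trajectory of mode $i$ with $e_0=0$. All these sequences decay geometrically. For sequences write $\langle a,b\rangle=\E\sum_ka_k^Tb_k$ and $\|a\|^2=\langle a,a\rangle$. Let
\[
S=\langle e,Qe\rangle+\langle w,Rw\rangle\ \ge\ \|e\|^2+\|w\|^2
\]
be the cost of the difference trajectory. Applying \eqref{eq:sum} to $(x',u')$ and to $(e,w)$ gives
\begin{equation}\label{eq:two}
J(K')-J(K)=\langle v,E_iv\rangle-2\langle v,G_ix'\rangle,\qquad
S=\langle v,E_iv\rangle-2\langle v,G_ie\rangle .
\end{equation}
Subtracting yields the exact identity
\begin{equation}\label{eq:key}
J(K)-J(K')=2\langle v,G_ix\rangle-S .
\end{equation}

Now $G_i=\bar G+F_i$ and $v=\Delta x+\Delta e$. Since $\langle\Delta x,F_ix\rangle=\Tr(\Delta^T\E F_iX_i)=0$,
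\[
\langle v,G_ix\rangle=\langle v,\bar Gx\rangle+\langle e,\Delta^TF_ix\rangle .
\]
Put $d^2=\E\,v_0^TE_iv_0=\E\Tr(\Delta^TE_i\Delta)$. By \eqref{eq:center}, $\|\bar Gx\|^2=\Tr(\bar G\bar X\bar G^T)\le g^2/4$. By Lemma \ref{lem:center}, $\|\Delta^TF_ix\|^2=\E\Tr(\Delta^TF_iX_iF_i^T\Delta)\le d^2/16$. Hence
\[
J(K)-J(K')\le g\|v\|+\tfrac12d\sqrt S-S .
\]
It is therefore enough to show that
\begin{equation}\label{eq:need}
d^2\le2S\qquad\text{and}\qquad\|v\|^2\le\mu S,
\end{equation}
because then $J(K)-J(K')\le g\sqrt{\mu S}-S/4\le\mu g^2$.

\emph{Case (a).} Here $\mu\ge J(K)$, so the claim is trivial if $g\ge1$. If $g<1$, then $\|\bar G\|_2\le\frac12$. Since $E_i\succeq I$, Lemma \ref{lem:center} gives $\|E_i^{-1/2}G_i\|_2\le1$. Completing the square, $v_k^TE_iv_k-2v_k^TG_ie_k\ge-|e_k|^2$. Use this for $k\ge1$ in the formula \eqref{eq:two} for $S$, whose term $k=0$ equals $d^2$. The result is $S\ge d^2-\|e\|^2\ge d^2-S$. Also
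\[
\|v\|^2=\|w+Ke\|^2\le(1+\|K\|_2^2)\,S\le\Tr(Q+K^TRK)\,S\le J(K)\,S .
\]
Thus \eqref{eq:need} holds.

\emph{Case (b).} Here $\beta:=p\|B_N\|_2\le1-\mu^{-1/2}$. Since $p\ge1$, we have $E_i\preceq R+\beta^2I\preceq2R$. As $v_0=w_0$, this gives $d^2\le2S$. The equation for $P_i$ and the relation $L_ie_k=e_{k+1}-B_iv_k$ give
\[
|e_k|^2+|Ke_k|^2\le e_k^TP_ie_k-e_{k+1}^TP_ie_{k+1}+2e_{k+1}^TP_iB_iv_k .
\]
Summing, $\|e\|^2+\|Ke\|^2\le2\beta\|e\|\|v\|\le\|e\|^2+\beta^2\|v\|^2$. Hence $\|v\|\le\|w\|+\|Ke\|\le\sqrt S+\beta\|v\|$, and \eqref{eq:need} holds again. \hfill$\blacksquare$

\section{Recovery of the Topological Bound}
The derivation of \eqref{eq:top} in \cite{source} uses the bound $\|G_i\|_2\le p$, which is false in general. It also loses the square on $\lambda_N\|B\|_2$ between its equations (28) and (29). Part (iii) below is the statement obtained by assuming that bound and restoring the square. Part (ii) instead keeps \eqref{eq:top} exactly as printed.

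\begin{corollary}\label{cor:source}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $J(K)\le MJ^*$, and put $\Gamma=4M^3(sJ^*/q)^5$. Then \eqref{eq:PL} holds in each of the following cases:
\begin{itemize}
\item[(i)] $\mu\ge MJ^*/(qr)$, with no topological condition;
\item[(ii)] $\mu>1/r$ satisfies \eqref{eq:top}, and $\lambda_N\|B\|_2\,r/q\le\Gamma$;
\item[(iii)] $\mu>1/r$ satisfies \eqref{eq:top} with $\lambda_N\|B\|_2$ squared, and $\max_i\|G_i\|_2\le p$.
\end{itemize}
\end{corollary}

\textit{Proof:} Part (i) follows from Theorem \ref{thm:main}(a). In normalized units, Lemma \ref{lem:compare} and \eqref{eq:spread} give $|\Tr P_i-\Tr P_j|\le1/c$, so $p\le J(K)+1/c\le sJ(K)$. Thus $p\le sMJ^*$ in any units. Condition \eqref{eq:top} can be written as
\[
\gamma\lambda_N\|B\|_2\,\frac{\Gamma}{r}\,(sMJ^*)^2\le\frac{(\sqrt{r\mu}-1)^2}{\mu}.
\]
Therefore Theorem \ref{thm:main}(b) applies in case (ii), and in case (iii) when $r/q\le\Gamma$.

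In the rest of case (iii), $\max_i\|G_i\|_2^2\,J(K)/(q^2r)\le s^2(MJ^*/q)^3/\Gamma\le\frac14$. Pass to normalized units and the notation of the preceding proof. Since $\|x\|^2\le J(K)$, we get $\|G_ix\|\le\frac12$. Since $w_0=\Delta x_0$, we have $S\ge\|e\|^2+\|\Delta\|_F^2$. Substituting $v=\Delta x+\Delta e$ in \eqref{eq:key} now gives
\[
J(K)-J(K')\le g\|\Delta\|_F+\|\Delta\|_F\|e\|-S\le g\|\Delta\|_F-\tfrac34\|\Delta\|_F^2\le g^2 .
\]
This is \eqref{eq:PL} with coefficient $1/r<\mu$. \hfill$\blacksquare$

\medskip
The restriction in (ii) is weak, because $\Gamma\ge4M^3n_x^5$ and $M\ge1$. For $Q=I$, $R=I$ and $n_x=4$, as in the first two examples of \cite{source}, it holds whenever $\lambda_N\|B\|_2\le4096$.

The convergence arguments in \cite[Theorems 4 and 6]{source} use gradient dominance only through some finite coefficient on the set $\{K:J(K)\le MJ^*\}$. Part (i) supplies one whenever Assumption \ref{as:3} holds on that set. The other steps of those arguments are not examined here.

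\section{A Counterexample to the Printed Coefficient}
\textbf{Example 1: Condition \eqref{eq:top} depends on the units of the input.} Take two agents joined by one directed edge. Then $\lambda_2=\lambda_N=1$, so Assumptions \ref{as:1}--\ref{as:3} hold for every stabilizing gain and every $c>2$. For $t,\sigma>0$ let $\gamma=1$, $a=t^2+2$, and
\[
Z=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad A=aZ,\quad B=\sigma Z,\quad Q=I,\quad R=\sigma^2I,\quad K=\sigma^{-1}\diag(t,\ t^2+1).
\]
Then $L_2=Z$, and
\[
X_2=\diag(2,1),\qquad P_2=\diag\big(t^2+1,\ (t^2+1)^2+t^2+2\big),\qquad G_2=\diag(\sigma t,0).
\]
Hence $J(K)=a^2$ and $\|\nabla J(K)\|_F^2=16\sigma^2t^2$.

To find $J^*$, start from a state $\xi=(\xi_1,\xi_2)$ and let $y$ be $\sigma$ times the second entry of $u_0$. The cost is at least $|\xi|^2+y^2+(a\xi_2+y)^2\ge|\xi|^2+a^2\xi_2^2/2$, and the gain $\sigma^{-1}\diag(0,a/2)$ attains this value. So $J^*=2+a^2/2$. It follows that $J(K)\le2J^*$ and
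\begin{equation}\label{eq:ratio}
\frac{J(K)-J^*}{\|\nabla J(K)\|_F^2}=\frac{t^2+4}{32\,r}.
\end{equation}

Fix $t=12$, any $M\ge2$ and any $c>2$, and take $\mu=4/r$. Condition \eqref{eq:top} becomes $16M^5s^7(J^*)^7\le\sigma^3$. It holds for large $\sigma$, since $J^*$ does not depend on $\sigma$. Yet \eqref{eq:ratio} equals $37/(8r)>\mu$, so \eqref{eq:PL} fails.

Restoring the square only changes $\sigma^3$ to $\sigma^2$, so it does not repair the statement by itself. The bound $\|G_2\|_2\le p$ fails here, because $\|G_2\|_2=\sigma t$ while $p$ does not depend on $\sigma$. Letting $t\to\infty$ in \eqref{eq:ratio} shows that the factor $J(K)/q$ in Theorem \ref{thm:main}(a) cannot be replaced by a constant depending only on $M$ and $c$.

\section{Conclusion}
Gradient dominance of the modal consensus cost follows from the spectral-spread assumption alone, with coefficient $J(K)/(\lambda_{\min}(Q)\lambda_{\min}(R))$. The proof rests on identity \eqref{eq:key}, in which the cost of the difference trajectory absorbs the mismatch between the modes. A topological condition serves only to improve the coefficient. The coefficient stated in \cite{source} fails in general, and it follows from the same identity under either repair in Corollary \ref{cor:source}.

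\section*{Appendix A: Proof of Lemma \ref{lem:compare}}
\textit{Proof:} Let $\theta_i$ be the symmetric bilinear form on pairs $z=(x,u)$ whose quadratic form is either side of \eqref{eq:step}. Given pairs $z_0$ and $\tilde z_0$, extend $z_0$ to a trajectory $z_k=(x_k,u_k)$ of mode $i$ and $\tilde z_0$ to a trajectory $\tilde z_k=(\tilde x_k,\tilde u_k)$ of mode $j$, using the gain $K$ at all times $k\ge1$. By \eqref{eq:sum}, their costs are $\theta_i(z_0,z_0)$ and $\theta_j(\tilde z_0,\tilde z_0)$.

Put $D=B_i-B_j$ and $\alpha_k=(\theta_i-\theta_j)(z_k,\tilde z_k)$. The left side of \eqref{eq:step} at time $k$ and the right side at time $k+1$ give
\[
\alpha_k=x_{k+1}^TP_i(\tilde x_{k+1}+D\tilde u_k)-(x_{k+1}-Du_k)^TP_j\tilde x_{k+1},\qquad
\alpha_{k+1}=x_{k+1}^T(P_i-P_j)\tilde x_{k+1}.
\]
Hence $|\alpha_k-\alpha_{k+1}|\le p\|D\|_2\big(|x_{k+1}||\tilde u_k|+|u_k||\tilde x_{k+1}|\big)$. Since $\alpha_k\to0$ and $Q,R\succeq I$, summation and the Cauchy--Schwarz inequality yield
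\[
|\alpha_0|\le p\|D\|_2\sqrt{\theta_i(z_0,z_0)\,\theta_j(\tilde z_0,\tilde z_0)} .
\]
Take $\tilde z_0=(x,-Kx)$ with $|x|=1$, so that $\theta_j(\tilde z_0,\tilde z_0)\le p$. The choice $z_0=(0,v)$ gives $|v^T(G_i-G_j)x|\le p^{3/2}\|D\|_2\sqrt{v^TE_iv}$, which is the first bound. The choice $z_0=\tilde z_0$ gives $|x^T(P_i-P_j)x|\le p^2\|D\|_2$, which is the second. \hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:center}}
\textit{Proof:} Every mode $l$ satisfies $\|X_l\|_2\le\Tr\big((Q+K^TRK)X_l\big)=\Tr P_l\le n_xp$. So Lemma \ref{lem:compare} and \eqref{eq:spread} give, for all modes $i,j,l$,
\begin{equation}\label{eq:pair}
\|E_i^{-1/2}(G_i-G_j)X_l^{1/2}\|_2\le\sqrt{n_x}\,p^2\|B_i-B_j\|_2\le\tfrac12 .
\end{equation}
Since $\E\,F_iX_i=0$, every fixed matrix $H$ satisfies
\[
\E\,(G_i-H)X_i(G_i-H)^T=\E\,F_iX_iF_i^T+(H-\bar G)\bar X(H-\bar G)^T ,
\]
and both terms on the right are positive semidefinite.

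For $H=G_j$, the left side is at most $E_j/4$, by \eqref{eq:pair} with $i$ and $j$ exchanged. Hence $F_jF_j^T\preceq F_j\bar XF_j^T\preceq E_j/4$, which is the first bound.

For the midpoint $H=(G_2+G_N)/2$, chosen as in Popoviciu's variance inequality, note that $\|B_i-B_2\|_2+\|B_i-B_N\|_2=\|B_N-B_2\|_2$. Then \eqref{eq:pair} gives
\[
\|E_i^{-1/2}(G_i-H)X_i^{1/2}\|_2\le\tfrac12\sqrt{n_x}\,p^2\|B_N-B_2\|_2\le\tfrac14 .
\]
So the left side is at most $\E E_i/16$, which gives the second bound. \hfill$\blacksquare$

\end{document}
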